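\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Non-Preemptive Scheduling and Speed Scaling in Networks\\ without Kleinrock's Independence Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinrock's formula for the delay in a network, and the competitive ratios for stochastic network speed scaling which rest on it, assume that a job draws a fresh exponential amount of work at every server. A packet, however, keeps its size, and its transmission cannot be interrupted. First-come-first-served then exceeds the formula by an unbounded factor. We show that a different non-preemptive schedule avoids this loss. For Poisson arrivals and packet sizes with an exponential tail, we give a local policy whose mean delay is within a constant factor of the formula on every network, for all server speeds and all loads below capacity; the constant depends only on the tail. If the speeds are within a constant factor of each other, a bounded moment of order greater than $2$ suffices, and the works along a route may be arbitrarily dependent. If every server has the power function $s^\alpha$, a bounded moment of order greater than $2\alpha/(\alpha+1)$ gives a non-preemptive speed scaling policy whose competitive ratio is independent of the network. Neither exponent can be lowered.
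\end{abstract}

\section{Introduction}

In a store-and-forward network, a job visits the servers on its route one after another, and it moves on only when the current server has finished it. Suppose that the jobs of flow $i$ arrive as a Poisson process, follow the route $r_i$, and have mean size $1$. If server $v$ has speed $s_v$ and receives work at rate $\rho_v<s_v$, the standard estimate of their mean delay is Kleinrock's formula~\cite{Kle64},
\begin{equation}\label{eq:K}
K_i\defeq\sum_{v\in r_i}\frac1{s_v-\rho_v}\,.
\end{equation}
The formula is useful because it is a sum over the servers, so that routes and speeds can be chosen by optimizing a separable function. In \emph{network speed scaling}~\cite{VN19,VN20}, where one minimizes the delay plus the energy, Khanna~\cite{Kha26} recently used it to obtain a competitive ratio which does not depend on the network.

For first-come-first-served (FCFS) servers, the formula is derived under the \emph{independence assumption}: the size of a job is drawn again, from an exponential distribution, at every hop. Packets do not behave in this way, and the difference is more than a constant factor~\cite{Vin86,BLC11}. For example, take $L$ unit-speed servers in series, and packets which arrive at rate $1/2$ and keep their exponential sizes. The formula predicts the delay $2L$. But a packet leaves after all the packets which arrived in the preceding $L$ time units. The largest of them has size about $\ln L$, and so it needs time about $L\ln L$. If the sizes have the tail $x^{-p}$, the same argument gives a delay of order at least $L^{1+1/p}$. Khanna identifies independence as the main limitation of his model, and asks what happens for general work distributions and for packets~\cite[Open Problem~2]{Kha26}.

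If a server may interleave jobs freely, classical results give the answer: under processor sharing, \eqref{eq:K} is exact for every joint distribution of the works~\cite{Kel79}. A link, however, sends one packet at a time and does not interrupt it. A long packet then holds up everything behind it, the delayed packets reach the next servers in a burst, and no formula is available in general. This leads to the following question.
\begin{center}
\emph{Can non-preemptive servers attain Kleinrock's formula, up to a constant factor\\ independent of the network, when jobs keep their sizes?}
\end{center}
We show that they can in Kleinrock's setting of exponential sizes, and in several more general ones.

\subsection{Our Results}

In all our results, the arrivals are Poisson, every work has mean $1$, the distributions are known, and a server sees the work of a job when the job reaches it. The topology and the routes are arbitrary, and cycles and repeated visits are allowed. Section~\ref{sec:prelims} has the formal model.

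\begin{theorem}[Informal version of Theorem~\ref{thm:exp}]\label{thm:inf1}
Suppose that every job keeps its size $S$ along its route, and $\Pr[S>x]\le2e^{-x/\tau}$ for all $x\ge0$, where $\tau\ge1$. For all speeds $s_v>\rho_v$, there is a non-preemptive policy under which every flow $i$ has mean delay $O(\tau^3)\cdot K_i$.
\end{theorem}

For exponential sizes, the factor is an absolute constant. The policy is local. A server uses its own speed and traffic statistics, its own randomness, and the size and a random colour of every packet. Our second result allows heavy tails and any dependence, at the price of a dependence on the spread of the speeds.

\begin{theorem}[Informal version of Theorem~\ref{thm:poly}]\label{thm:inf2}
Suppose that the works of a job are arbitrarily dependent, and each has $p$-th moment at most $M$, where $p>2$. For all speeds $s_v>\rho_v$, there is a non-preemptive policy, which uses a common clock, under which every flow $i$ has mean delay $O_{p,M}(s_{\max}/s_{\min})\cdot K_i$.
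\end{theorem}

When the speeds can be tuned, a server can hurry through a long job, and fewer moments are needed. In this case we also let every flow have several allowed routes.

\begin{theorem}[Informal version of Theorem~\ref{thm:scaling}]\label{thm:inf3}
Suppose that every server has the power function $s^\alpha$, where $\alpha>1$. Suppose that the works of a job are arbitrarily dependent, and each has $q$-th moment at most $M$, where $q>2\alpha/(\alpha+1)$. Then there is a non-preemptive policy which is $O_{\alpha,q,M}(1)$-competitive for delay plus energy, even against preemptive policies.
\end{theorem}

We point out two features of these results.
\begin{enumerate}
\item The exponents are best possible. If the moment of order $2$ is infinite (for fixed speeds), or the moment of order $2\alpha/(\alpha+1)$ is infinite (for tunable speeds), then every non-preemptive policy has infinite cost on a single server (Proposition~\ref{prop:lower}). Thus, in the settings of Theorems~\ref{thm:inf2} and~\ref{thm:inf3}, an arbitrary network has the same critical exponent as one server. For $P(s)=s^2$, it is $4/3$.
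\item The delay bounds hold for every flow separately and uniformly in the loads. They contain no logarithm of the route length or of the network size, and no term which grows as the rate of a flow decreases.
\end{enumerate}
Our policies sometimes idle on purpose, and our constants are large. We have not tried to optimize them, and we make no claim about running times.

\subsection{Related Work}

\paragraph{Jobs which keep their sizes.} Boxma~\cite{Box79} analyzed two FCFS servers in series with identical service times, and Calo~\cite{Cal81} and Vinogradov~\cite{Vin86} studied longer series. Burchard, Liebeherr, and Ciucu~\cite{BLC11} showed that delays of order $L\log L$ do occur for traffic with exponential tails. These works evaluate a given discipline, whereas we design one.

\paragraph{Packets of bounded size.} Harchol-Balter and Wolfe~\cite{HW95} studied when the exponential model bounds the FCFS delay of packets of equal size. For unit packets and rate-limited sessions, Andrews et al.~\cite{AFHLZ00} obtained delays of the order of the route length plus the inverse session rate. The closest work to ours emulates a preemptive system. Parekh and Gallager~\cite{PG93} showed that one non-preemptive server can follow processor sharing with a lag of one maximum-size packet. El Gamal et al.~\cite{EMPS06} scheduled constant-size packets by emulating a product-form network, and Shah and Xie~\cite{SX17} extended this approach to messages which are cut into packets. We use emulation in the same way, and for bounded sizes these ideas already give a bound like Theorem~\ref{thm:inf1}. They pay the largest size at every hop, however. We do not know of an earlier non-preemptive policy which is within a constant factor of~\eqref{eq:K} on all networks for any unbounded size distribution.

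\paragraph{Speed scaling.} Vaze and Nair~\cite{VN19,VN20} introduced network speed scaling. For independent exponential works and power functions $\gamma_vs^\alpha$, Khanna~\cite{Kha26} proved the ratio $\max\{e,\alpha-1\}$, and the golden ratio for $\alpha=2$. We use his lower bound and his routing unchanged.

\paragraph{Probabilistic tools.} We rely on the product-form theory of~\cite{BCMP75,Bar76,Kel79}. Lemma~\ref{lem:hide} finds a Poisson process inside a process with a hidden modulation; Broman~\cite{Bro07} proved a statement of this kind for a two-state Markov modulation. In Section~\ref{sec:poly} we freeze an entire network, a device known as \emph{stalling} in the study of unreliable servers~\cite{SD03}.

\subsection{Proof Overview}

Every job is accompanied by a \emph{shadow}, which moves through a simulated product-form network. We arrange that every real service takes place while the shadow is in the part of the simulation belonging to that server. The real delay is then at most the delay of the shadow, which is given by a formula. The difficulty is that this deadline has to be met with certainty. A late job would disturb the simulation, and we have no way to bound the effect of the disturbance on an arbitrary network. So while a long job is in service, the shadows of unserved short jobs must not leave. But stopping one node of a product-form network destroys the product form.

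For Theorem~\ref{thm:inf1}, we divide the packets into classes by size and colour, and give every class its own shadow network. At every server, the shadows of a class pass through a \emph{gate}, which releases one shadow at each tick of a Poisson process. A Poisson process has long gaps, and we couple the gates of a server so that their gaps coincide whenever a long packet is served. If the sizes have an exponential tail, long packets are rare enough for this to be possible (Lemma~\ref{lem:hide}). To handle loads close to capacity, we place the gate between two processor-sharing nodes. The server follows the first one in normal times, and the second one while it recovers from a long packet (Lemma~\ref{lem:deadline}).

For Theorem~\ref{thm:inf2}, the gaps of a Poisson process are too rare. Instead, all the servers freeze the simulation together, according to a fixed calendar, and they serve long jobs during the pauses. Pauses of length about $b$ occur about once in every $b^p$ time units. They delay an arriving job by about $b^{2-p}$ on average, which is summable over the powers of two $b$ exactly when $p>2$. Theorem~\ref{thm:inf3} follows by serving a long job of work $W$ in time about $W^{\alpha/(\alpha+1)}$.

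\paragraph{Why the coupling costs nothing.} In the proof of Theorem~\ref{thm:inf1}, the shadow networks of different classes depend on each other, and we know nothing useful about their joint distribution. But a packet keeps its size, so it never changes its class. A single class sees independent Poisson gates at different servers, and so its network has exactly the product-form distribution. By linearity of expectation, these marginal distributions determine the mean delay.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.} A sum over a route counts repeated servers with multiplicity. The letter $b$ always denotes a power of two with $b\ge1$. We write $\E[X;A]$ for the expectation of $X$ times the indicator of $A$. Constants in $O(\cdot)$ are absolute, except for the parameters shown as subscripts.

\begin{definition}[Network with dependent works]\label{def:model}
There are finitely many servers and flows.
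\begin{enumerate}
\item \emph{Flows.} Flow $i$ has a route $r_i$, which is a finite sequence of servers. The flows are independent Poisson processes with rates $\lambda_i>0$.
\item \emph{Works.} A job has a vector of positive works, one for each visit on its route, each with mean $1$. The vectors are independent of each other and of the arrival times, and identically distributed within a flow. The entries of one vector may be dependent. If they are all equal, the job is a \emph{packet}, and their common value is its \emph{size}.
\item \emph{Policies.} A policy may be randomized and may idle. It learns the work of a visit when the job reaches the server, and it does not know future arrivals. It is \emph{non-preemptive} if every server processes one job at a time and completes every visit that it starts before starting another.
\end{enumerate}
\end{definition}

The \emph{load} $\rho_v$ is the sum of $\lambda_i$ over all the visits of all the routes to $v$. It is the rate at which both visits and work arrive at $v$. The network starts empty, and $N_i(t)$ is the number of jobs of flow $i$ which have arrived but are not complete. In accordance with Little's law, the \emph{mean delay} of flow $i$ is
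\[
T_i\defeq\limsup_{T\to\infty}\frac1{\lambda_iT}\int_0^T\E[N_i(t)]\,dt\,.
\]

\paragraph{Shadow networks.} Our simulations use three kinds of nodes. A \emph{sharing node} of speed $\mu$ divides this speed equally among the shadows present. A \emph{delay node} keeps every shadow for a prescribed time. A \emph{gate} of rate $a$ is an FCFS queue whose first shadow, if there is one, leaves at every tick of a Poisson process of rate $a$; it is thus an FCFS node with exponential service times.

\begin{fact}[Product form~\cite{BCMP75,Bar76}, {\cite[Chapter~3]{Kel79}}]\label{fact:kelly}
Consider finitely many such nodes. Shadows arrive in independent Poisson streams, and the ticks of the gates are independent of each other and of the arrivals. Every shadow independently draws an itinerary of bounded length, which lists its nodes, its works at the sharing nodes, and its times at the delay nodes; these have finite means. Suppose that every sharing node receives work at a rate $\rho<\mu$, and every gate receives visits at a rate $\nu<a$. Define the \emph{nominal time} of a step to be $w/(\mu-\rho)$ for work $w$ at a sharing node, $1/(a-\nu)$ at a gate, and the prescribed time at a delay node.

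Then there is a stationary distribution, under which the network is empty with a probability $\pi_0>0$. The stationary mean number of shadows of a stream is its rate times the expected total nominal time of its itinerary.
\end{fact}

The fact is usually stated for countably many itineraries. That version is enough here, since one can round the works in the simulation up to a sufficiently fine dyadic grid, which changes only our constants.

We need two consequences for a network which starts empty. Its distribution at any time is at most $1/\pi_0$ times the stationary distribution, so its means are at most $1/\pi_0$ times the stationary means. Moreover, its means converge to the stationary means. Indeed, the distribution converges since the network regenerates when it is empty~\cite{Asm87}, and the first consequence gives uniform integrability.

Each server will own some of the nodes, and each visit on a route is replaced by a short itinerary through the nodes of its server. The schedule of a server will be determined by the simulation. If every visit is served while its shadow is on this short itinerary, then the visits of a job are served in the correct order, and the job is complete when its shadow leaves the network. The next two lemmas help us to meet these deadlines. The first is due to Parekh and Gallager~\cite{PG93}, and we include its short proof.

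\begin{lemma}[Stamps]\label{lem:stamp}
Consider a sharing node of speed $\mu$ at which all the works are at most $w$. One can \emph{stamp} the shadows online so that every shadow is stamped after its arrival and at most $w/\mu$ after its departure, and the work stamped in any closed interval of length $t$ is at most $\mu t+w$.
\end{lemma}
\begin{proof}
Feed the same arrivals to an auxiliary non-preemptive, non-idling server of speed $\mu$, which always starts the waiting shadow that leaves the sharing node first. This order is known online, since the shadows present at a sharing node leave in the order of their remaining works. Stamp a shadow when the auxiliary server completes it. The bound on the stamped work is immediate.

Fix a shadow $j$ which leaves the sharing node at time $d_j$. In the auxiliary busy period containing $j$, let $k$ be the last shadow which starts before $j$ and has $d_k>d_j$, and let $t_0$ be its starting time. If there is no such shadow, let $t_0$ be the beginning of the busy period. The shadows served after $k$ (or from $t_0$ on), up to and including $j$, arrive no earlier than $t_0$ and leave the sharing node by time $d_j$. Their total work is therefore at most $\mu(d_j-t_0)$. So $j$ is stamped by time $t_0+w/\mu+(d_j-t_0)$.
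\end{proof}

\begin{lemma}[Slots]\label{lem:slot}
Suppose that some jobs queue in FCFS order for slots, one job per slot, and that whenever a job is waiting, the next slot comes within time $\ell$. When a job joins the queue, let its shadow enter a sharing node of speed $1$, which may have other traffic, with work $\ell$. Then every job gets its slot no later than its shadow leaves this node.
\end{lemma}
\begin{proof}
Number the jobs in order of arrival. Given $j$, let $k\le j$ be the last job which found nobody waiting, and let $t_0$ be its arrival time. Job $j$ gets its slot by time $t_0+(j-k+1)\ell$. The shadows of $k,\ldots,j$ have equal works, so they leave in order, and the last of them cannot leave before this time.
\end{proof}

\section{Packets with Exponential Tails}\label{sec:exp}

\begin{theorem}\label{thm:exp}
Let $\tau\ge1$. Suppose that all the jobs are packets, and that the size $S$ of every flow satisfies $\Pr[S>x]\le2e^{-x/\tau}$ for all $x\ge0$. Let $s_v>\rho_v$ for every server $v$. There is a non-preemptive policy which serves every visit to $v$ at speed $s_v$ and has $T_i\le O(\tau^3)\cdot K_i$ for every flow $i$.
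\end{theorem}

\subsection{Classes and Reservations}

From now on we measure work in units of $\tau$. The \emph{level} of a packet is the smallest $b$ which is at least its size, so level $b$ has probability at most $2e^{-b/2}$. On arrival, a packet gets one of $m\defeq\lceil256\tau\rceil$ colours, uniformly at random. Its \emph{class} is the pair of its level and its colour.

Fix a server $v$, and measure time at $v$ in units of $\tau/s_v$. The server then has speed $1$, it receives work at rate $1-\eps$, where $\eps\defeq1-\rho_v/s_v$, and it receives visits at rate at most $\tau$. Hence a class $c$ of level $b$ visits $v$ at a rate
\begin{equation}\label{eq:nu}
\nu_c\le\min\{1/256,\ e^{-b/2}\}\,.
\end{equation}
Let $B$ be the smallest power of two with $B\ge C_0m/\eps$, where $C_0\ge8$ is a sufficiently large absolute constant. A class $c$ of level $b$ is \emph{small} at $v$ if $b\le B$, and \emph{large} otherwise. We set
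\[
a_c\defeq1/64\quad\text{for small }c\,,\qquad\qquad a_c\defeq e^{-b/4}\quad\text{and}\quad\ell_c\defeq8mb/\eps\quad\text{for large }c\,.
\]
For $b>B$ we have $8m/\eps\le b$. In particular, $\ell_c\le b^2$, and there are at most $b$ classes of level $b$. Let $R$ be the sum of $a_c$ over the large classes.

\begin{definition}[Reservation process]\label{def:res}
The server is either \emph{free} or \emph{held} by one large class, and initially it is free.
\begin{enumerate}
\item While the server is free, every large class $c$ makes \emph{requests} at rate $a_c$. The first request starts a hold by its class.
\item During a hold by a class $c$ of level $b$, this class continues to make requests at rate $a_c$, and the other large classes make none. Every request of $c$, including the first, buys one \emph{period} of length $\ell_c$. The periods run back to back, and the hold ends when they are used up. The first $2b$ time units of each period are \emph{quiet}.
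\item Every small class makes requests at rate $1/64$ whenever the time is not quiet. These requests have no effect on the holds.
\end{enumerate}
\end{definition}

The reservation process does not look at the traffic, and different servers run independent reservation processes. Quiet times are the times at which large packets may be served. The following lemma says that the interruptions suffered by a class can be hidden from it.

\begin{lemma}[Hiding the interruptions]\label{lem:hide}
For every class $c$, one can select online a subset of its requests which is a Poisson process of rate $a_c/2$.
\end{lemma}
\begin{proof}
Let $\pi(t)$ be the conditional probability that $c$ is allowed to make requests at time $t$, given only its own requests before $t$. With respect to their own history, the requests of $c$ have intensity $a_c\pi(t)$. We show that $\pi(t)\ge1/2$. We can then keep a request at time $t$ with probability $1/(2\pi(t))$. The kept requests have the constant intensity $a_c/2$, so they form a Poisson process by Watanabe's theorem (see~\cite{Bre81} for these facts about intensities).

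\emph{Step 1: holds are short and rare.} Consider a hold by a class $c'$ of level $b$. If it has $n$ periods, then its length is $H=n\ell_{c'}$, and its total quiet time is $Z=2nb$. We claim that
\begin{equation}\label{eq:holds}
\sum_{c'\text{ large}}a_{c'}\,\E\big[He^{Z/64+2RH}\big]\le1\,.
\end{equation}
For $C_0$ large enough, $16mR/\eps\le2\sum_{b>B}b^2e^{-b/4}\le1/32$, and hence $Z/64+2RH\le nb/16$. A hold is a busy period of an M/D/1 queue with load $z\defeq a_{c'}\ell_{c'}\le b^2e^{-b/4}$. So $n$ has the Borel distribution,
\[
\Pr[n=k]=e^{-zk}(zk)^{k-1}/k!\le(ez)^{k-1}\,.
\]
With $y\defeq eb^2e^{-3b/16}\le1/2$, the term of $c'$ in~\eqref{eq:holds} is at most $\sum_{k\ge1}ky^k\le4y$. Summing over at most $b$ classes of each level $b>B$ gives~\eqref{eq:holds} when $C_0$ is large enough.

\emph{Step 2: the conditional distribution.} Suppose first that $c$ is small, and fix its requests before $t$. By Bayes' rule, the conditional distribution of the holds is their unconditional distribution reweighted by $w_t$, where
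\[
w_u\defeq\exp\big(\tfrac1{64}\cdot\text{quiet time in }[0,u)\big)\cdot\mathbf1\{\text{no request of $c$ in $[0,u)$ is at a quiet time}\}\,.
\]
Suppose next that $c$ is large. Its own holds are determined by its requests, and $\pi(t)=1$ during them. Outside them, move the origin of time to the end of its last hold, if there is one. From then on $c$ has made no request, which has probability $\exp(-a_c\cdot\text{free time})$. So the conditional distribution is that of the reservation process without $c$, reweighted by $w_t$, where now
\[
w_u\defeq\exp\big(a_c\cdot\text{held time in }[0,u)\big)\,.
\]
In both cases, the weight stays constant while the server is free, and any part of a hold multiplies it by at most $e^{Z/64+RH}$.

\emph{Step 3: the server is probably free.} Let $\phi(u)\defeq\E[w_u;\text{ free at }u]$. A free server stays free for time $t-u$ with probability at least $e^{-R(t-u)}$, so $\phi(u)\le e^{R(t-u)}\phi(t)$ for $u\le t$. Splitting according to the time $u$ at which the current hold began,
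\begin{align*}
\E[w_t;\text{ held at }t]&\le\int_0^t\phi(u)\sum_{c'\text{ large}}a_{c'}\,\E\big[e^{Z/64+RH};H>t-u\big]\,du\\
&\le\phi(t)\sum_{c'\text{ large}}a_{c'}\,\E\big[He^{Z/64+2RH}\big]\le\phi(t)\,.&&(\text{by~\eqref{eq:holds}})
\end{align*}
Thus the server is free with conditional probability at least $1/2$, and so $\pi(t)\ge1/2$.
\end{proof}

\subsection{The Algorithm}

Let $\Delta\defeq4mB$. For a small class $c$ of level $b$ which brings work to $v$ at rate $\rho_c$, let $\mu_c\defeq\rho_c+\eps/(4mb)$. Summing over the small classes gives
\begin{equation}\label{eq:sums}
\sum_c\mu_c\le1-\eps/2\qquad\text{and}\qquad\sum_c(\text{level of }c)\le2mB\,.
\end{equation}

\begin{alg}[Coupled gates, at server $v$]\label{alg:exp}
Every class has its own nodes at $v$. The gate of class $c$ ticks at the requests selected in Lemma~\ref{lem:hide}. Below, $b$ is the level of $c$.
\begin{enumerate}
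\item If $c$ is small, a shadow passes through
\[
\text{sharing node}\ \to\ \text{delay}\ \to\ \text{gate}\ \to\ \text{second sharing node}\ \to\ \text{delay}\,.
\]
Both sharing nodes have speed $\mu_c$, the work at each is the size of the packet, and both delays equal $b/\mu_c+\Delta$. The packet is \emph{released} at its stamp from the first sharing node, and it becomes \emph{urgent} at its stamp from the second (Lemma~\ref{lem:stamp}).
\item If $c$ is large, a shadow passes through the gate, then a sharing node of speed $1$ with work $\ell_c$, and then a delay of $2b$. The packet starts to wait for a period of $c$ when its shadow passes the gate. Every period of $c$, as it begins, takes the first waiting packet of $c$, if there is one.
\item When a period begins, the server completes its current packet, and then serves the packet taken by the period. It starts nothing else during the quiet time.
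\item Outside quiet times, the server serves the unserved urgent packets in the order in which they became urgent. If there are none, it serves the unserved released packets in order of release.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:deadline}
Under Algorithm~\ref{alg:exp}, every visit to $v$ is served while its shadow is on its itinerary through the nodes of $v$.
\end{lemma}
\begin{proof}
No service starts before the shadow arrives, so we only check the deadlines.

\emph{Large packets.} A small packet takes time at most $B<b$. So, by induction over the periods, the packet taken by a period is complete by the end of its quiet part. Every passage through the gate of $c$ coincides with a request of $c$. Hence the number of waiting packets of $c$ is at most the number of periods which $c$ has bought and not yet begun. In particular, while a packet waits, the next period of $c$ begins within time $\ell_c$. By Lemma~\ref{lem:slot}, the packet is taken by the time its shadow leaves the sharing node, and it is complete at most $2b$ later.

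\emph{Small packets at the beginning of a period.} By Lemma~\ref{lem:stamp} and~\eqref{eq:sums}, the work released in a closed interval of length $t$ is at most
\begin{equation}\label{eq:bucket}
(1-\eps/2)\,t+2mB\,,
\end{equation}
and the same holds for the work which becomes urgent. Let a period begin at time $t_0$. We claim that every small packet whose shadow has passed the gate by $t_0$ is complete by $t_0$.

Let $t_1\defeq t_0-\Delta$, and call a packet \emph{old} if it is released by $t_1$. A packet is released at least $\Delta$ before its shadow passes the gate, so it suffices to show that the old packets are complete by $t_0$. Every earlier period ends by $t_0$. If its level is $b$, then its length is $8mb/\eps\ge4b/\eps+\Delta$, so its part before $t_1$ has length at least $4b/\eps$. This part begins with the $2b$ quiet time units of the period. It follows that $(t_1,t_0)$ contains no quiet time, and that at most a fraction $\eps/2$ of any interval $[u,t_1]$ is quiet.

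Outside quiet times, the server works on released packets whenever there are any. Applying~\eqref{eq:bucket} from the last time at which there were none, we see that the unfinished released work at time $t_1$ is at most $2mB$. Until $t_0$, all the urgent packets are old, so the server prefers old packets to all the others. It therefore completes them by time $t_1+2mB\le t_0$, which proves the claim.

\emph{Urgent packets.} No small shadow passes a gate at a quiet time. By the claim, there is thus no unfinished urgent packet at any quiet time. Suppose that a packet is unfinished when it becomes urgent at time $t$. Consider the maximal interval containing $t$ in which some urgent packet is unfinished, and let $u$ be its beginning. This interval contains no quiet time. The server first completes the packet which is in service at time $u$, and then serves urgent packets in order. By~\eqref{eq:bucket}, our packet is complete by time
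\[
u+B+(t-u)+2mB\le t+\Delta\,.
\]
By Lemma~\ref{lem:stamp}, its shadow does not leave the last delay node before this time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Run Algorithm~\ref{alg:exp} at every server. By Lemma~\ref{lem:deadline}, the schedule is feasible, and it suffices to count the shadows.

Fix a class $c$ of level $b$. Its shadows arrive in Poisson streams and only use the nodes of $c$. It has one gate at each server. By Lemma~\ref{lem:hide}, the ticks of these gates are Poisson processes, and they are independent of each other and of the traffic. So Fact~\ref{fact:kelly} applies to the network of $c$, once we check the loads. We do this at a server $v$, in its own units.

If $c$ is small, its gate has rate $1/128\ge2\nu_c$ by~\eqref{eq:nu}, and its sharing nodes have spare speed $\eps/(4mb)$. The nominal time of a visit is at most
\[
256+2\cdot\frac{4mb^2}\eps+2\Big(\frac{4mb^2}\eps+\Delta\Big)=O\Big(\frac{mb^2+m^2}\eps\Big)\,.
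\]
If $c$ is large, then~\eqref{eq:nu} gives $\nu_c\le a_c/4$ and $\nu_c\ell_c\le1/2$. The nominal time of a visit is at most $4e^{b/4}+2b^2+2b$.

In every flow, level $b$ has probability at most $2e^{-b/2}$. Averaging over the levels, the expected nominal time of a visit to $v$ is $O(m^2/\eps)$. In the original units, this is $O(m^2/\eps)\cdot\tau/s_v=O(\tau^3)/(s_v-\rho_v)$. So the stationary mean numbers of shadows of flow $i$, summed over the classes, are at most $O(\tau^3)\lambda_iK_i$.

Finally, the stationary mean populations of the classes have a finite sum, so all but finitely many classes have $\pi_0\ge1/2$. By the remarks after Fact~\ref{fact:kelly} and dominated convergence, we may exchange the sum over the classes with the limit $t\to\infty$. Hence $\limsup_t\E[N_i(t)]\le O(\tau^3)\lambda_iK_i$.
\end{proof}

\section{Works with Polynomial Tails}\label{sec:poly}

It is convenient to state the result for service times. Suppose that every visit has a prescribed \emph{du\-ra\-tion} $X$, which is a function of its work and its server. The \emph{utilization} $u_v$ is the sum of $\lambda_i\E[X]$ over all the visits of all the routes to $v$.

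\begin{theorem}\label{thm:poly}
Let $2<p\le3$ and $h>0$. Suppose that $u_v<1$ for every server, and that $\E[X^p]\le h^{p-1}\E[X]$ for every visit of every route. There is a non-preemptive policy such that, for every flow $i$,
\[
T_i\le O_p(1)\sum_{v\in r_i}\frac h{1-u_v}\,.
\]
\end{theorem}

To obtain Theorem~\ref{thm:inf2}, we may assume that $p\le3$. A visit with work $W$ has $X=W/s_v$, so we can take $h=M^{1/(p-1)}/s_{\min}$, and $1/(1-u_v)=s_v/(s_v-\rho_v)$.

In the rest of this section, we choose the unit of time so that $h=1$. By Jensen's inequality, we then have $\E[X]\le1$ and $\E[X^p]\le1$. Let $\eps_v\defeq1-u_v$.

\subsection{The Calendar}

There is now a single shadow network, which runs in its own \emph{shadow time}. For every $b\ge512$, let $\ell_b\defeq b^p/128$. Shadow time advances at the same rate as real time, except that at every positive multiple of $\ell_b$ it stops for a \emph{pause of level $b$}, which lasts for $2b$ units of real time. Pauses which fall at the same shadow time are taken one after another. Let $\theta(t)$ be the shadow time at real time $t$. Per unit of shadow time, the pauses take up real time
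\[
f\defeq\sum_{b\ge512}\frac{2b}{\ell_b}\le256\sum_{b\ge512}\frac1b=1\,.
\]

Jobs keep arriving during a pause, so we have to meter them into the simulation. For flow $i$, let $\eta_i\defeq\frac14\min_{v\in r_i}\eps_v$ and $g_i\defeq(1+f)(1+\eta_i)\le4$. The shadow of a job which arrives at real time $t$ enters the simulation at shadow time
\[
A_i(t)\defeq\max_{0\le u\le t}\Big(\theta(u)+\frac{t-u}{g_i}\Big)\ge\theta(t)\,.
\]
The function $A_i$ is deterministic and continuous, and $A_i(t')-A_i(t)\ge(t'-t)/g_i$ for $t'\ge t$. So, in shadow time, the entries form a Poisson process of intensity at most $g_i\lambda_i$. We add independent \emph{dummy} jobs, with the same distribution of durations, to make the intensity exactly $g_i\lambda_i$. A server schedules a dummy like any other job, but stays switched off during its service.

\begin{lemma}\label{lem:source}
For every $T>0$, the expected number of jobs of flow $i$ whose shadows have not yet entered, averaged over the real times in $[0,T]$, is $O_p(\lambda_i/\eta_i)$.
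\end{lemma}
\begin{proof}
We drop the subscript $i$. If a job which arrived at time $u$ is still waiting at time $t$, then $\theta(t)\le A(u)\le A(t)-(t-u)/g$. So the expected number of waiting jobs is at most $\lambda V(t)$, where
\[
V(t)\defeq g\big(A(t)-\theta(t)\big)=\max_{u\le t}\Big(\text{pause time in }[u,t]-(g-1)\big(\theta(t)-\theta(u)\big)\Big)\,.
\]
Choose $\delta_b$ proportional to $b^{-(p-2)/2}$, with $\sum_{b\ge512}\delta_b=\eta$. Since $g-1\ge f+\eta$, we have $V\le\sum_bV_b$, where
\[
V_b(t)\defeq\max_{u\le t}\Big(\text{level-$b$ pause time in }[u,t]-(2b/\ell_b+\delta_b)\big(\theta(t)-\theta(u)\big)\Big)\,.
\]
An interval $[u,t]$ which meets $k\ge1$ pauses of level $b$ contains $(k-1)\ell_b$ units of shadow time between them. Hence $0\le V_b\le2b$, and $V_b(t)=0$ unless a pause of level $b$ began at most $2b/\delta_b$ units of shadow time before $t$.

We now charge $\int_0^T\sum_bV_b$ to the pauses. First, during a pause of level $b$, the functions $V_{b'}$ with $b'\le b$ add up to at most $4b$. We charge their integral, which is at most $8b^2$, to this pause. It remains to charge the integral of each $V_b$ outside the pauses of level $b$ or higher. In the $2b/\delta_b$ units of shadow time starting at a pause of level $b$, the running time and the pauses of lower levels last for at most $(1+f)\,2b/\delta_b+2b\le6b/\delta_b$ in total. So we charge a further $12b^2/\delta_b$ to the pause. At most $T/\ell_b$ pauses of level $b$ begin by time $T$, and therefore
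\[
\frac1T\int_0^TV(t)\,dt\le\sum_{b\ge512}\frac{20b^2}{\delta_b\ell_b}=O_p\Big(\frac1\eta\sum_bb^{-(p-2)/2}\Big)=O_p(1/\eta)\,.\qedhere
\]
\end{proof}

\subsection{The Algorithm}

A heavily loaded server cannot afford to rest during every pause, so it works through the short ones. Fix a server $v$, write $\eps=\eps_v$, and let $B$ be the smallest power of two with $B\ge1024/\eps$. A pause is \emph{long} if its level exceeds $B$. A visit is \emph{small} if $X\le B$. Otherwise it is \emph{large}, and its level is the smallest $b\ge X$. Let
\begin{equation}\label{eq:mu}
\mu\defeq1+\sum_{512\le b\le B}\frac{2b}{\ell_b}\ \ge\ 1+f-\frac{256}B\ \ge\ 1+f-\frac\eps4\,.
\end{equation}

\begin{alg}[Common pauses, at server $v$]\label{alg:poly}
The speeds and the delays of the nodes refer to shadow time.
\begin{enumerate}
\item For a small visit, the shadow passes through a sharing node of speed $\mu$ with work $X$, and then a delay of $6B$. It is stamped as in Lemma~\ref{lem:stamp}.
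\item For a large visit of level $b$, the shadow passes through another sharing node, of speed $1$, with work $\ell_b$, and then a delay of $1$. The visit waits for a pause of level $b$ from the time its shadow arrives.
\item When a long pause of level $b$ begins, the server completes its current visit, and then serves the first waiting visit of level $b$, if there is one. It starts nothing else during the pause.
\item At all other times, the server serves the stamped small visits in the order of their stamps.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:deadline2}
Under Algorithm~\ref{alg:poly}, every visit to $v$ is served while its shadow is on its itinerary through the nodes of $v$.
\end{lemma}
\begin{proof}
A long pause of level $b$ has room for one small visit and one visit of level $b$. These pauses are $\ell_b$ apart in shadow time and use up no shadow time. So Lemma~\ref{lem:slot} gives the claim for large visits.

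An open interval of shadow time of length $y$ contains at least $y/\ell_b-1$ pauses of level $b$. It therefore contains at least $\mu y-4B$ units of real time outside the long pauses. Let a small visit be stamped at shadow time $\theta_1$, and let $\theta_0\le\theta_1$ be the last shadow time at which the set of unfinished stamped visits became non-empty. The work stamped in $[\theta_0,\theta_1]$ is at most $\mu(\theta_1-\theta_0)+B$. Since $\mu\ge1$, the server has at least this much time for small visits in $(\theta_0,\theta_1+5B)$. So the visit is complete by shadow time $\theta_1+5B$. By Lemma~\ref{lem:stamp}, this is at most $6B$ after its shadow leaves the sharing node.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
In shadow time, the simulation is a network as in Fact~\ref{fact:kelly}, with arrival rates $g_i\lambda_i$. We check its loads at a server $v$. Every flow through $v$ has $\eta_i\le\eps/4$, so the load of the node for small visits is at most
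\[
(1+f)(1+\eps/4)(1-\eps)\le1+f-3\eps/4\le\mu-\eps/2\,,
\]
by~\eqref{eq:mu}. A large visit has $\ell_b\le(2X)^p/128\le X^p/16$, and $\E[X^p]\le\E[X]$. So the load of the node for large visits is at most $4u_v/16\le1/4$.

The nominal time of a visit is thus at most $2X/\eps+6B$ if it is small, and at most $X^p+1$ if it is large. Its expectation is $O(1/\eps)$. Since $\theta(t)$ is deterministic and tends to infinity, the expected number of shadows of flow $i$ at real time $t$ converges to a limit which is $O(\lambda_i)\sum_{v\in r_i}1/\eps_v$. By Lemma~\ref{lem:deadline2}, every unfinished job either has a shadow in the network or is counted in Lemma~\ref{lem:source}. As $1/\eta_i\le4\sum_{v\in r_i}1/\eps_v$, the theorem follows.
\end{proof}

\section{Non-Preemptive Network Speed Scaling}\label{sec:scaling}

\subsection{Competitive Ratios Independent of the Network}

Now a server $v$ which runs at speed $s$ consumes power $P_v(s)=\gamma_vs^\alpha$, where $\alpha>1$. Every flow has a finite set of allowed routes, each with a distribution of works as in Definition~\ref{def:model}. The \emph{cost} of a policy is
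\[
J\defeq\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Big(\sum_iN_i(t)+\sum_vP_v\big(s_v(t)\big)\Big)dt\,.
\]
A \emph{routing} $x$ splits every rate $\lambda_i$ among the allowed routes of flow $i$, and gives loads $\rho_v(x)$. Call a policy \emph{admissible} if, almost surely, there is a routing $x$ such that every server $v$ processes work at a long-run rate of at least $\rho_v(x)$. Let $\OPT$ be the infimum of the costs of the admissible policies, including the preemptive ones. This class contains the admissible policies of~\cite{Kha26}. For packets, it also allows routing by size, since $x$ can record how the work of each flow is split.

\begin{fact}[Khanna~\cite{Kha26}]\label{fact:lb}
For $\rho>0$, let
\[
F_v(\rho)\defeq\rho\min_{s\ge\rho}\frac{1+P_v(s)}s\qquad\text{and}\qquad G_v(\rho)\defeq\min_{s>\rho}\Big(\frac\rho{s-\rho}+\frac{\rho P_v(s)}s\Big)\,,
\]
and let $F_v(0)=G_v(0)=0$. Then $\OPT\ge\LB\defeq\min_x\sum_vF_v(\rho_v(x))$, and $G_v\le\max\{e,\alpha-1\}\cdot F_v$.
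\end{fact}

The lower bound is proved in~\cite[Lemma~2]{Kha26} by applying Jensen's inequality on every sample path. The proof uses only the rates at which work is processed, so it holds for all work distributions, and Fatou's lemma gives the version for expectations.

\begin{theorem}\label{thm:scaling}
On every network, the following hold.\par
\noindent\emph{Part 1.} Suppose that all the jobs are packets whose sizes satisfy $\Pr[S>x]\le2e^{-x/\tau}$ for all $x\ge0$, where $\tau\ge1$. For arbitrary $\gamma_v>0$, there is a non-preemptive policy with $J\le O(\alpha\tau^3)\cdot\OPT$.\par
\noindent\emph{Part 2.} Suppose that $P_v(s)=s^\alpha$ for every server, and that every work $W$ has $\E[W^q]\le M$, where $q>2\alpha/(\alpha+1)$. Then there is a non-preemptive policy with $J\le O_{\alpha,q,M}(1)\cdot\OPT$.
\end{theorem}
\begin{proof}
In both parts, route the jobs independently at random according to a routing which attains $\LB$, and let $\rho_v$ be its loads. Every route then carries its own Poisson flow. We discard the unused servers, and a server runs at speed $0$ when it is not serving a real job.

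\emph{Part 1.} Let $s_v$ attain the minimum in $G_v(\rho_v)$, and apply Theorem~\ref{thm:exp}. The mean number of jobs is at most $O(\tau^3)\sum_v\rho_v/(s_v-\rho_v)$, and the mean power of $v$ is at most $\rho_vP_v(s_v)/s_v$. Thus $J\le O(\tau^3)\sum_vG_v(\rho_v)$, and Fact~\ref{fact:lb} completes the proof.

\emph{Part 2.} Let $\beta\defeq\alpha/(\alpha+1)$, so that $q>2\beta>1$. Since $M\ge1$, we may decrease $q$ and assume that $p\defeq q/\beta$ lies in $(2,3]$. At server $v$, let $\sigma\defeq2\max\{1,\rho_v\}$. For a visit with work $W$, let $y\defeq W/\sigma$, and serve the visit at a constant speed in time
\[
X\defeq\min\{y,y^\beta\}\,.
\]
Then $u_v\le\rho_v/\sigma\le1/2$ and $\E[X^p]\le\E[y^q]\le M/\sigma$. Let $\Lambda\defeq(2M)^{1/(q-1)}\ge1$, so that $\E[W;W>\Lambda]\le1/2$. Since $X\ge\min\{W,1\}/\sigma$, we get
\[
\E[X]\ge\frac{\E[W;W\le\Lambda]}{\Lambda\sigma}\ge\frac1{2\Lambda\sigma}\,.
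\]
So Theorem~\ref{thm:poly} applies with $h^{p-1}=2\Lambda M$, whatever the loads are. It bounds the mean number of jobs by $O_{\alpha,q,M}(1)\sum_v\rho_v$.

As $\alpha+\beta(1-\alpha)=2\beta$, the energy of a visit is $W^\alpha X^{1-\alpha}=\sigma^\alpha\max\{y,y^{2\beta}\}$. Its expectation is at most $(1+M)\sigma^{\alpha-1}$, so the mean power of $v$ is at most $(1+M)2^{\alpha-1}\max\{\rho_v,\rho_v^\alpha\}$. Finally, $(1+s^\alpha)/s\ge\max\{1,s^{\alpha-1}\}$ gives $F_v(\rho)\ge\max\{\rho,\rho^\alpha\}$. Hence $J\le O_{\alpha,q,M}(1)\cdot\LB$.
\end{proof}

\subsection{The Exponents Cannot Be Lowered}

The following proposition adapts the classical residual-time argument for the M/G/1 queue. On these instances, processor sharing at any speed above the load has finite cost.

\begin{proposition}\label{prop:lower}
Consider one flow, whose jobs make one visit to one server and have work $W$.\par
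\noindent\emph{Part 1.} If the speed is fixed and $\E[W^2]=\infty$, every non-preemptive policy has infinite mean delay.\par
\noindent\emph{Part 2.} If $P(s)=s^\alpha$ and $\E[W^{2\alpha/(\alpha+1)}]=\infty$, every non-preemptive policy has infinite cost, even if it changes the speed during a service.
\end{proposition}
\begin{proof}
Let $\lambda$ be the arrival rate. In Part~1, let $Y\defeq W/(2s)$, where $s$ is the speed, and let the cost count only the jobs. In Part~2, let $Y\defeq W^{\alpha/(\alpha+1)}$. Charge to a job the cost incurred during the first $2Y$ time units of its service, or during all of its service if that is shorter.

Let $n$ be the number of arrivals in the $Y$ time units after the service starts. Given the history at the start, $n$ is Poisson with mean $\lambda Y$. If the service lasts for at least $2Y$, the charge is at least $nY$. Otherwise we are in Part~2, and by Jensen's inequality the energy is at least $W^\alpha(2Y)^{1-\alpha}=2^{1-\alpha}Y^2$. So there is a constant $c>0$, depending only on $\lambda$ and $\alpha$, such that the conditional expected charge is at least $cY^2$ whenever $Y\ge1$.

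Suppose that the cost $J$ is finite. Then there are arbitrarily large times $T$ at which the expected number of jobs is at most $J+1$. Fix $z\ge1$, and consider the jobs with $1\le Y\le z$ which start by such a time $T$. Their charges are disjoint and are incurred by time $T+2z$, and their expected sum is at least
\[
c\,\big(\lambda T\,\E[Y^2;1\le Y\le z]-(J+1)z^2\big)\,.
\]
Letting $T\to\infty$ and then $z\to\infty$ gives $J\ge c\lambda\,\E[Y^2;Y\ge1]=\infty$, a contradiction.
\end{proof}

\section{Conclusion and Open Problems}

For Poisson packets whose sizes have an exponential tail, non-preemptive servers can attain Kleinrock's formula up to a constant factor on every network. For heavier tails, the critical moment of a network is that of a single server, provided that the speeds are comparable or that all the servers have the same power function $s^\alpha$. Three questions remain.
\begin{enumerate}
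\item \emph{Heavy tails with arbitrary speeds.} Can the factor $s_{\max}/s_{\min}$ be removed from Theorem~\ref{thm:inf2}?
\item \emph{The critical moments.} Do Theorems~\ref{thm:inf2} and~\ref{thm:inf3} hold when $p=2$ and $q=2\alpha/(\alpha+1)$?
\item \emph{The constant.} For exponential sizes, what is the smallest factor which a non-preemptive policy can guarantee on every network?
\end{enumerate}

\end{document}
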